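# Compute limits on forecasting and attaining scaling laws with linear random features

Claude

*Autonomous unpublished manuscript*

## Abstract

Scaling laws are used to predict an expensive training run from cheap ones, and to decide how a compute budget should be spent. We study the limits of both uses in the Gaussian linear random feature model with capacity exponent $\alpha$ and source exponent $r$. Evaluating one feature on one sample costs one unit of compute. Algorithms may choose their evaluations adaptively from unlimited samples and features, and may process the results in any way.

For $1<\alpha\le2$, we prove that no experiment with budget $C$ can distinguish a power-law task from certain tasks whose loss plateaus beyond compute $C\,\mathrm{polylog}\,C$. When also $r<1/2$, forecasting a compute-optimal run to within a constant factor therefore costs as much as performing it, up to logarithms. For all $\alpha>1$ and $r>0$, we then find the optimal compute exponent over all algorithms, in the minimax sense and with noiseless labels. It is $\alpha r$ for $r\le1/2$. For $r\ge1/2$ it is $2\alpha r/(2+\alpha(2r-1))$ if $\alpha\le2$, and $\alpha/2$ if $\alpha\ge2$. The lower bounds also apply to running time, while the matching upper bounds count evaluations only.

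## I. Introduction

The loss of a large neural network often falls as a power of the compute spent on it [1, 2]. A team that can afford only one large run therefore performs many small ones, fits a curve, and extrapolates. This practice raises two questions. Do cheap experiments contain the information needed for the forecast? And is the fitted exponent a property of the task, or could a better algorithm improve it?

Linear random features are a natural place to ask. Atanasov, Zavatone-Veth, and Pehlevan [3] used the $S$-transform to list the scaling regimes of ridge regression in this model, as functions of the sample size $P$ and the width $N$. They also identified a **variance-dominated** regime, in which feature fluctuations limit an overparameterized model. Their scaling formulas describe one estimator and take the task as known. Our questions concern all algorithms, given only what they have paid to observe.

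We answer both questions using three principles.

1. **Unread modes act as feature noise.** A feature evaluated on few samples has a spectral tail that remains hidden. This lets us simulate any experiment from observations corrupted by independent noise.

2. **High moments require long walks.** The evaluations made by an experiment form a bipartite graph. If two tasks share their first $m$ spectral moments, their difference is carried by walks of length at least $2m$. These walks have square-root cancellation even when the graph is chosen adaptively.

3. **Gaussian posteriors survive adaptivity.** After revealing suitable latent variables, the error of the best predictor can be read from a precision matrix, however the observations were selected.

### A. Review of Compute-Optimal Scaling and Its Extrapolation

Joint laws in $P$ and $N$ for random feature regression were derived in [3–6]. Compute-optimal exponents are known for particular optimizers, notably one-pass stochastic gradient descent [7–9]. These works measure compute as parameters times samples, as we do. For hard tasks, the exponent of [7] is $2\alpha r/(1+\alpha)$. Such results leave open how much a different algorithm could gain.

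Limits on extrapolation have mostly been studied for a fixed set of observations. Verzelen and Gassiat [10] and Kong and Valiant [11] bound the sample size needed to estimate the best achievable linear loss. Our use of matching spectral moments comes from this literature. Analogous limits are known for counting unseen species [12, 13]. Ameli et al. [14] extrapolate spectra from submatrices, and [15] quantifies the instability of continuing a population ridge curve that is observed with error. Empirically, scaling laws can break [16], and small runs give unreliable estimates of the irreducible loss [17].

A bound on sample size or width does not settle the question for compute. An experiment with budget $C$ can touch order $C$ samples and order $C$ features, as many as a dense run costing $C^2$. It can also choose each run after seeing the earlier ones.

Budgets on observed entries have been studied in attribute-efficient regression [18] and for worst-case kernel problems [19, 20]. Wishart matrices observed on a fixed graph are studied in [21]. Our treatment of adaptivity adapts the level-by-level martingale method used to bound the Fourier growth of decision trees [22, 23]. We normalize each martingale by a count of walks, which is what gives the sharp power of $C$.

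### B. Overview and Contributions

In §II we define the model and state the results. In §III we replace unread modes by feature noise. In §IV we prove the forecasting limit for $1<\alpha\le2$. In §V we determine the optimal compute exponent for all $\alpha>1$ and $r>0$. We also show there that no learner on a fixed $P\times N$ table can remove the variance-dominated term of [3]. The Appendix contains a risk bound for a single run.

## II. Linear Random Features on a Compute Budget

### A. Setup and Motivation

Let $\eta_k=k^{-\alpha}$ for $k\ge1$, with $\alpha>1$, and put $\Sigma=\mathrm{diag}(\eta_k)_{k\ge1}$ and $\eta_0=0$. Let all $z_{\mu k}$ and $f_{ik}$ be independent standard Gaussians. The value of feature $i$ on sample $\mu$, and the label of that sample, are

$$
A_{\mu i}=\sum_{k\ge1}\sqrt{\eta_k}\,z_{\mu k}f_{ik},\qquad y_\mu=\sum_{k\ge0}b_kz_{\mu k}.
$$

This is the one-layer model of [3, 5], with latent input $x_\mu=\Sigma^{1/2}z_\mu$. The square-summable vector $b$ is the **task**, and $b_0^2$ is the variance of the label noise. The **power-law task** has $b_0=0$ and $b_k^2=k^{-1-2\alpha r}$.

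An **experiment with budget $C$** is a randomized algorithm that reads at most $C$ entries $A_{\mu i}$ or labels $y_\mu$. Each choice may depend on all earlier answers. The latent variables are not observed, and arithmetic is free. A dense run with $P$ samples and $N$ features costs $P(N+1)$.

One may equally regard row $\mu$ of $A$ as the raw input. Any algorithm running in time $C$ is then such an experiment. This includes nonlinear networks trained on those inputs, hyperparameter sweeps, data selection, and sparse routing.

Untouched rows and columns are exchangeable. We can therefore number them in order of first use, and assume that only the first $C$ of each are touched. In lower bounds we give away all $C$ labels.

We write $\ell=\log C$ and take $C$ large. Constants $c$, and those implicit in $\lesssim$, depend only on fixed parameters such as $\alpha$ and $r$.

### B. The Forecasting Horizon

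**Theorem 1.** *Fix $1<\alpha\le2$, $r>0$, and $a>0$. Put $K=\lceil\sqrt C\,\ell^{16}\rceil$. Prescribe any label noise $b_0'$ and any coefficients $(b_k')_{k>K}$ with*

$$
b_0'^2+\sum_{k>K}b_k'^2\le aK^{-2\alpha r}.
$$

*The remaining coefficients can be chosen with $b_k'^2=(1+o(1))k^{-1-2\alpha r}$, uniformly in $1\le k\le K$, so that the following holds. For every experiment with budget $C$, the output laws on $b'$ and on the power-law task are within $C^{-10}$ in total variation.*

Let $E_P$ be the expected test loss, including label noise, of minimum-norm regression with $P$ samples and $4P$ features. For $r<1/2$, the power-law task has $E_P\lesssim P^{-2\alpha r}$ by Lemma 4 below.

Theorem 1 hides two very different continuations of this curve. Taking $b_0'^2=K^{-2\alpha r}$ gives a plateau that no algorithm can cross. Taking the noise and tail to be zero gives the faster decay $E_P\lesssim K^{-2\alpha r}(K/P)^\alpha$.

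**Corollary 1.** *Fix $1<\alpha\le2$, $0<r<1/2$, and $\gamma>1$. Suppose that an experiment estimates $E_P$ within a factor $\gamma$, with probability at least $2/3$, on every task with $b_0^2\le1$ and $\tfrac12\le k^{1+2\alpha r}b_k^2\le2$ for $k\ge1$. Then, for large $P$, its budget satisfies*

$$
\boxed{C\gtrsim P^2/\log^{32}P.}
$$

The run being forecast itself costs of order $P^2$, so no polynomial saving is possible. We have not optimized the power of the logarithm.

### C. The Compute-Optimal Frontier

Let $\mathcal B_r$ be the class of noiseless tasks with $\sum_{k\ge J}b_k^2\le J^{-2\alpha r}$ for every $J\ge1$. It contains a constant multiple of the power-law task.

A **learner with budget $C$** first performs an experiment with budget $C$. It then reads at most $C$ entries of a fresh row, indexed by $*$, and outputs a prediction $\hat y$. Define

$$
E^\star(C)=\inf_{\text{learners}}\ \sup_{b\in\mathcal B_r}\mathbb E(\hat y-y_*)^2 .
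$$

**Theorem 2.** *For all $\alpha>1$ and $r>0$,*

$$
C^{-\beta}\,\ell^{-O(1)}\lesssim E^\star(C)\lesssim C^{-\beta}\,\ell,
$$

*where*

$$
\boxed{\beta=\begin{cases}
\alpha r, & r\le\frac12,\\[4pt]
\dfrac{2\alpha r}{2+\alpha(2r-1)}, & r\ge\frac12,\ \alpha\le2,\\[8pt]
\alpha/2, & r\ge\frac12,\ \alpha\ge2.
\end{cases}}
$$

*For $r\le1$, a single minimum-norm regression attains the upper bound.*

In the first and third regimes the optimal exponent is attained with $N\asymp P\asymp\sqrt C$. This is the balanced allocation found empirically in [2].

In the second regime, with $r\le1$, it is attained with $P\asymp N^{1/(1+\alpha(2r-1))}$. This is exactly the sample size at which [3] finds the onset of variance-dominated scaling. For $r>1$ and $\alpha<2$, the ridge rates of [3] saturate, while $\beta$ continues to increase.

## III. From Unread Modes to Feature Noise

### A. Gram Matrices of Selected Rows

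We use the following standard bound [24]. For a $p\times M$ standard Gaussian matrix $G$, with probability at least $1-2e^{-s^2/2}$,

$$
\sqrt M-\sqrt p-s\le |G^\top v|\le\sqrt M+\sqrt p+s\quad\text{for all unit }v. \tag{1}
$$

**Lemma 1.** *Let $Q$ be a fixed positive semidefinite trace-class operator whose $k$th eigenvalue is $\gtrsim k^{-\alpha}$. Consider at most $3C$ independent standard Gaussian sequences $g_a$. With probability at least $1-C^{-20}$, for every $p$ and every set of $p$ indices,*

$$
(g_a^\top Qg_b)_{a,b}\succeq c\,(p\ell)^{1-\alpha}I .
$$

*Proof.* Keep the top $M=\lceil c_1p\ell\rceil$ eigendirections of $Q$. By (1), for a fixed set the Gram matrix is $\gtrsim M^{-\alpha}\cdot M$, except with probability $2e^{-M/32}$. There are at most $(3C)^p$ sets. Take $c_1$ large and sum over $p$. ∎

### B. An Equivalent Noisy Experiment

Let $\mathcal K$ be either the odd modes or the even modes, counting $0$ as even. Their contributions to the table and labels are

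$$
S_{\mu i}=\sum_{k\in\mathcal K}\sqrt{\eta_k}\,z_{\mu k}f_{ik},\qquad u_\mu=\sum_{k\in\mathcal K}b_kz_{\mu k}.
$$

A **noisy experiment** sees $u$ and makes adaptive calls. Call $t$, at position $e_t=(\mu,i)$, returns $S_{e_t}+g_t$, with a fresh standard Gaussian $g_t$. Positions may be repeated. Let $\tau_{\mu i}$ count the calls at $(\mu,i)$.

**Lemma 2.** *Let $1<\alpha\le2$. Every experiment with budget $C$ can be simulated, up to total variation $2C^{-20}$, by a noisy experiment that makes at most $C^3$ calls and always satisfies*

$$
\|\tau\|_{\rm op}\le\rho,\qquad \rho\asymp\ell\,C^{\alpha/2}.
$$

*The simulation uses the task only through the coefficients $b_k$ with $k\notin\mathcal K$.*

*Proof.* **Side information.** Split the positive modes outside $\mathcal K$ into their two residue classes modulo $4$, called $\mathcal N_1$ and $\mathcal N_2$. The simulator draws:

- all $z_{\mu k}$ with $k\in\mathcal N_1$, and the label noise if $0\notin\mathcal K$;
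- all $f_{ik}$ with $k\in\mathcal N_2$;
- the sums $\sum_{k\in\mathcal N_2}b_kz_{\mu k}$.

These variables are independent of $(S,u)$ and determine $y-u$. Given them, $A-S$ is Gaussian with a known mean, which we subtract. Its covariance is

$$
\Gamma_{\mu i,\nu j}=\delta_{ij}\,z_\mu^\top Q_1z_\nu+\delta_{\mu\nu}\,f_i^\top Q_2f_j .
$$

Here $Q_1$ is the restriction of $\Sigma$ to $\mathcal N_1$, and $Q_2$ is its restriction to $\mathcal N_2$ minus an operator of rank at most one. By interlacing, Lemma 1 applies to both. The simulator stops if either conclusion fails.

Regard the entries read so far as the edges of a bipartite graph, with degrees $d_\mu$ and $d_i$. On these edges,

$$
\Gamma\succeq c\,\mathrm{diag}\big((\ell d_i)^{1-\alpha}+(\ell d_\mu)^{1-\alpha}\big).
$$

Set $\tau_e=\lceil c^{-1}(\ell\min(d_\mu,d_i))^{\alpha-1}\rceil$ for each edge $e=(\mu,i)$. Then $\Gamma\succ\mathrm{diag}(1/\tau)$.

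**Answering a read.** When a new entry is requested, update the degrees. Make enough calls to bring every edge up to its new value of $\tau_e$. Let $\bar S_e$ be the average of all outputs at $e$. Draw the new answer from its conditional law, given the earlier answers, under

$$
\mathcal N\big(\bar S,\ \Gamma-\mathrm{diag}(1/\tau)\big). \tag{2}
$$

Consider first a fixed sequence of requests. We claim that, given $(S,u,\bar S)$, the answers have law (2). Given $(S,u)$ and the new averages, the old averages are Gaussian, with mean $\bar S$ and covariance $\mathrm{diag}(1/\tau^{\rm old}-1/\tau)$. By induction, the earlier answers therefore have the corresponding marginal of (2). The conditional draw extends this marginal to (2), which proves the claim. Averaging over $\bar S$ gives $\mathcal N(S,\Gamma)$, the correct law.

For an adaptive experiment, fix its random seed. The event that it makes a given sequence of requests is determined by the labels and the answers along that sequence. On that event the simulator acts as it does for the fixed sequence. Summing over sequences shows that the transcript has the correct law.

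**Cost.** There are at most $C$ edges, and

$$
\sum_ed_\mu d_i\le\Big(\sum_\mu d_\mu\Big)\Big(\sum_id_i\Big)\le C^2 .
$$

Since $0<\alpha-1\le1$, Hölder's inequality gives

$$
\|\tau\|_{\rm op}^2\le\sum_e\tau_e^2\lesssim\ell^2\sum_e(d_\mu d_i)^{\alpha-1}\le\ell^2\,C^{2-\alpha}\,C^{2(\alpha-1)}=\ell^2C^\alpha .
$$

Finally, $\sum_e\tau_e\le C^3$ for large $C$. ∎

## IV. Derivation of the Forecasting Horizon

### A. Walks on an Adaptive Graph

The calls of a noisy experiment form a bipartite multigraph with one edge per call. Suppose that a walk uses the edge of call $t$ exactly $q_t$ times. Give it the weight $\prod_tH_{q_t}(g_t)$, where $H_q$ is the monic Hermite polynomial. Let $W_j(v,v')$ be the total weight of the walks of length $j$ from $v$ to $v'$.

**Lemma 3.** *Consider a noisy experiment on $C$ rows and $C$ columns that makes at most $C^3$ calls and always has $\|\tau\|_{\rm op}\le\rho$. There is a number $\Lambda\lesssim\ell^6$ such that, for all fixed $(S,u)$, all vertices $v,v'$, and all $1\le j\le3\ell$,*

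$$
\mathbb E|W_j(v,v')|\le(\Lambda^2\rho)^{j/2}.
$$

*Proof.* Removing an edge breaks a walk into pieces, so we induct over systems of walks. A **pattern** $\pi$ is a list of triples, each giving two endpoints and a positive length. Its length $|\pi|$ is the sum of these lengths. There are at most $(8C^2)^j$ patterns of length $j$.

Let $n_t(\pi)$ count the systems of walks that realize $\pi$ using the first $t$ calls. Let $W_t(\pi)$ be their total weight, with edge multiplicities counted over the whole system. The empty pattern has $n_t=W_t=1$. With the convention $0/0=0$, put

$$
Y_j=\max_{|\pi|=j}\ \max_t\frac{|W_t(\pi)|}{\sqrt{n_t(\pi)}},\qquad G_q=\max_t|H_q(g_t)| .
$$

Fix $\pi$ of length $j\ge1$. Classify the systems that first appear at time $t$ by the set of $q\ge1$ steps that use edge $t$. The direction of each such step is fixed, because the graph is bipartite. Removing these steps leaves a pattern $\pi'$ of length $j-q$. A piece of length zero is dropped if its endpoints agree, and otherwise the choice contributes nothing. Thus

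$$
\Delta W_t(\pi)=\sum_{q=1}^jH_q(g_t)\sum_{\pi'}W_{t-1}(\pi'),\qquad
\Delta n_t(\pi)=\sum_{q=1}^j\sum_{\pi'}n_{t-1}(\pi'),
$$

with at most $j^q$ terms in each inner sum. By Cauchy–Schwarz,

$$
|\Delta W_t(\pi)|\le V_j\sqrt{\Delta n_t(\pi)},\qquad V_j=\sum_{q=1}^jj^{q/2}G_qY_{j-q}.
$$

The position $e_t$, and hence $n_t$, is determined before $g_t$ is drawn. Since $\mathbb EH_q(g_t)=0$, the process

$$
M_t=\sum_{s\le t}\frac{\Delta W_s(\pi)}{\sqrt{n_s(\pi)}}
$$

is a martingale. The integers $n_t$ are nondecreasing and at most $C^{3j}$, so its quadratic variation satisfies

$$
[M]\le V_j^2\sum_t\frac{\Delta n_t}{n_t}\le V_j^2(1+3j\ell).
$$

Summation by parts gives $|W_t(\pi)|\le2\sqrt{n_t(\pi)}\max_s|M_s|$.

Take $p=30\ell^3$. The inequalities of Burkholder and Doob give $\|\max_t|M_t|\|_s\le2s\|[M]^{1/2}\|_s$ for $s\ge2$. We use this with $s=p/j$. In that norm, the maximum over patterns costs a factor $(8C^2)^{j^2/p}\le e$. Hence

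$$
\|Y_j\|_{p/j}\lesssim\ell^4\|V_j\|_{p/j}.
$$

Gaussian hypercontractivity gives $\|H_q\|_{p/q}\le p^{q/2}$, so $\|G_q\|_{p/q}\le(e\sqrt p)^q$. Write $y_j=\|Y_j\|_{p/j}$ and $y_0=1$. Hölder's inequality now gives

$$
y_j\le c\,\ell^4\sum_{q=1}^j(c\,\ell^2)^q\,y_{j-q}.
$$

By induction, $y_j\le\Lambda^j$ with $\Lambda=(1+c\ell^4)\,c\ell^2$. The number of walks of length $j$ between two vertices is at most $\rho^j$. Therefore $|W_j(v,v')|\le Y_j\rho^{j/2}$, and the lemma follows. ∎

### B. Tasks with Matching Moments

Put $m=\lceil\ell\rceil$ and $\eta_*=C^{-\alpha/2}\ell^{-14}$.

**Proposition 1.** *Let $1<\alpha\le2$. Let $b,b'$ be tasks of bounded norm, with $|b_1|,|b_2|\gtrsim1$. Suppose that they differ only on modes of one parity satisfying $\eta_k\le\eta_*$, and that*

$$
\sum_{k\ge0}(b_k'^2-b_k^2)\,\eta_k^j=0\qquad(0\le j<m), \tag{3}
$$

*where $0^0=1$. Then the output laws of any experiment with budget $C$ differ by at most $5C^{-20}$ in total variation.*

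*Proof.* Apply Lemma 2 with $\mathcal K$ equal to that parity class. The same simulation serves for both tasks. After fixing its random seed, it suffices to compare the acceptance probabilities of a deterministic noisy experiment.

Signs of the $b_k$ do not affect the law of $(S,u)$. Interpolate by

$$
b_k(s)=\big(b_k^2\cos^2s+b_k'^2\sin^2s\big)^{1/2},\qquad 0\le s\le\pi/2 .
$$

Then $\sum_k\dot b_k^2\le|b|^2+|b'|^2$. In this proof $z_k\in\mathbb R^C$ denotes the vector $(z_{\mu k})_\mu$.

Let $\chi=\exp(i\operatorname{Tr}\Theta^\top S+i\theta^\top u)$ and $\Omega=\Theta\Theta^\top$. Integrating over $f$ and then $z$ gives

$$
\Phi:=\mathbb E_s\chi=\prod_{k\in\mathcal K}\det(I+\eta_k\Omega)^{-1/2}\exp\Big(-\tfrac12b_k(s)^2\,\theta^\top(I+\eta_k\Omega)^{-1}\theta\Big).
$$

Use the exact identity

$$
(1+x)^{-1}=\sum_{j<m}(-x)^j+(-x)^m(1+x)^{-1}.
$$

By (3), only the remainder contributes to the derivative:

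$$
\dot\Phi=-\sum_kb_k\dot b_k\,\eta_k^m\,\theta^\top(I+\eta_k\Omega)^{-1}(-\Omega)^m\theta\ \Phi .
$$

Let $k_0\in\{1,2\}$ belong to $\mathcal K$. Its coefficient is constant along the path. For $k\ne k_0$ and any matrix $B$, the same Gaussian integration gives

$$
\mathbb E_s[z_k^\top Bz_{k_0}\,\chi]=-b_kb_{k_0}\,\theta^\top(I+\eta_k\Omega)^{-1}B(I+\eta_{k_0}\Omega)^{-1}\theta\ \Phi .
$$

Take $B=(-\Omega)^m(I+\eta_{k_0}\Omega)$. Let $\partial$ be the matrix of derivatives $\partial/\partial S_{\mu i}$, so that $\partial\partial^\top\chi=-\Omega\chi$. Put $\tilde z=\sum_k\dot b_k\eta_k^mz_k$. We obtain, for $\varphi=\chi$,

$$
\mathbb E_{\pi/2}\varphi-\mathbb E_0\varphi
=\frac1{|b_{k_0}|}\int_0^{\pi/2}\mathbb E_s\Big[\tilde z^\top\Big((\partial\partial^\top)^m\varphi-\eta_{k_0}(\partial\partial^\top)^{m+1}\varphi\Big)z_{k_0}\Big]ds. \tag{4}
$$

The acceptance probability given $(S,u)$ is a finite sum over call sequences $\mathbf e$:

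$$
\varphi(S,u)=\sum_{\mathbf e}\int\psi_{\mathbf e}(o,u)\prod_t\phi(o_t-S_{e_t})\,do .
$$

Here $\phi$ is the standard Gaussian density, and $\psi_{\mathbf e}$ indicates that the experiment follows $\mathbf e$ and accepts.

For one summand, both sides of (4) integrate $\psi_{\mathbf e}$ against finite signed measures. They agree when $\psi_{\mathbf e}$ is replaced by a complex exponential, because the summand is then a multiple of some $\chi$. By uniqueness of Fourier transforms, (4) holds for the acceptance probability.

Differentiating the Gaussian densities produces Hermite polynomials. Consequently,

$$
\big[(\partial\partial^\top)^j\big]_{\mu\nu}\varphi=\mathbb E_g\big[\mathbf 1_{\rm accept}\,W_{2j}(\mu,\nu)\big].
$$

By Lemma 3 this is at most $(\Lambda^2\rho)^j$ in absolute value, uniformly in $(S,u)$, for $j\le m+1$. Each coordinate of $\tilde z$ has standard deviation $\lesssim\eta_*^m$. Since $\eta_*\Lambda^2\rho\lesssim1/\ell$, the right side of (4) is bounded by

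$$
c\,C^2\,\eta_*^m(\Lambda^2\rho)^{m+1}\le C^4(c/\ell)^m\le C^{-20}.
$$

Adding the two simulation errors completes the proof. ∎

### C. Hiding a Break in the Scaling Law

*Proof of Theorem 1.* We alter the even modes first and the odd modes second. At either step, let $\Delta$ be the signed measure with mass $b_k'^2-b_k^2$ at $\eta_k$, for each prescribed mode of that parity. Its total variation is $|\Delta|\lesssim K^{-2\alpha r}$. We cancel its moments by small changes to earlier modes.

Start with the nodes $x_0=1/2$ and $x_i=i^2$ for $1\le i\le m$. Their Lagrange polynomials satisfy

$$
|L_0(0)|=\prod_{i=1}^m\Big(1-\frac1{2i^2}\Big)^{-1}\le3,\qquad
|L_i(0)|=\frac1{2i^2-1}\cdot\frac{2(m!)^2}{(m-i)!\,(m+i)!}\le\frac2{i^2}.
$$

Put $h=\eta_*/(2m^2)$ and draw $s$ uniformly from $[1,2]$. Let $k_i$ be the smallest positive index of the current parity with $\eta_{k_i}\le shx_i$, and set $\xi_i=\eta_{k_i}$. Then

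$$
\xi_i\le\eta_*,\qquad \sqrt C\le k_i\le k_{\max}\asymp\sqrt C\,\ell^{16/\alpha}=o(K).
$$

Rounding changes each node by a relative amount $O(C^{-1/2})$, while the relative gaps between nodes are $\gtrsim1/m$. It therefore changes each $L_i(0)$ by a factor $1+O(m^2C^{-1/2})$.

From now on $L_i$ refers to the nodes $\xi_i$. The measure $\Delta$ is supported in $[0,\xi_0]$, where

$$
|L_i(x)|\le|L_i(0)|\lesssim(1+i)^{-2}.
$$

Define

$$
\tilde\Delta=\Delta-\mathbb E_s\sum_{i=0}^m\Big(\int L_i\,d\Delta\Big)\delta_{\xi_i}.
$$

Interpolation is exact for polynomials of degree at most $m$, so $\tilde\Delta$ annihilates them. We change the squared coefficients by $\tilde\Delta$.

The event $k_i=k$ confines $s$ to an interval of length $O(1/k)$. The change at a mode $1\le k\le k_{\max}$ is therefore at most

$$
c\,|\Delta|/k\lesssim K^{-2\alpha r}/k=o(k^{-1-2\alpha r}).
$$

The squared coefficients thus remain positive and change by a factor $1+o(1)$. Modes $1$ and $2$, and the modes between $k_{\max}$ and $K$, are unchanged. Proposition 1 applies to each of the two steps, and the triangle inequality gives the theorem. ∎

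*Proof of Corollary 1.* Suppose that the budget is at most $C=\lfloor\epsilon P^2/\log^{32}P\rfloor$. Then $K\lesssim\sqrt\epsilon\,P$. Apply Theorem 1 with the original tail and $b_0'^2=K^{-2\alpha r}$. Both tasks satisfy the hypotheses of the corollary.

One has $E_P\ge K^{-2\alpha r}$, and the other has $E_P\lesssim P^{-2\alpha r}$ by Lemma 4. For small $\epsilon$, their ratio exceeds $\gamma^2$. A successful forecast would then separate the output laws by $1/3$, contradicting Theorem 1. ∎

## V. Derivation of the Compute-Optimal Frontier

### A. Attaining the Frontier

A linear predictor has a residual of the form $e\cdot z$, and its test loss is $|e|^2$. Minimum-norm regression on a noiseless task leaves the residual $e=\mathcal Eb$, where $\mathcal E$ is a random linear map. Define

$$
B_j=\sum_kb_k^2\min\big(1,(k/P)^{\alpha j}\big).
$$

For $b\in\mathcal B_r$, a dyadic sum gives $B_j\lesssim P^{-2\alpha\min(r,j/2)}$, with an extra factor $\log P$ when $r=j/2$.

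**Lemma 4.** *For $N\ge4P$, large $P$, and every noiseless task,*

$$
\mathbb E|\mathcal Eb|^2\lesssim B_2+\frac PNB_1 .
$$

*Moreover, $\mathbb E\mathcal E$ is diagonal, and its $k$th entry lies between $0$ and $\min(1,c(k/P)^\alpha)$.*

The first bound is the rate found in [3, 6]. The Appendix gives a direct proof.

If $r\le1/2$ or $\alpha\ge2$, take $N=4P\asymp\sqrt C$. The loss is $\lesssim B_1\lesssim C^{-\alpha\min(r,1/2)}\ell$, as required.

Now let $r>1/2$ and $\alpha<2$, and take $P\asymp C^{1/(2+\alpha(2r-1))}$. If $r\le1$, one run with $N\asymp C/P$ has loss

$$
\lesssim P^{-2\alpha r}\ell+P^{2-\alpha}/C\lesssim C^{-\beta}\ell .
$$

For $r>1$ we combine residual fitting with averaging, as in iterated bagging [25]. Fix an integer $q>r$. Perform $q$ regressions in sequence, each using $P$ fresh samples and $4P$ fresh features to fit the residual of its predecessors. This costs $O(q^2P^2)$ reads and leaves the residual $\mathcal E_q\cdots\mathcal E_1b$.

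The maps $\mathcal E_j$ are independent. By Lemma 4, the mean residual $(\mathbb E\mathcal E)^qb$ has squared norm $\lesssim B_{2q}\lesssim P^{-2\alpha r}$. The second moment is $\lesssim B_1\lesssim P^{-\alpha}$, because each stage after the first increases it by at most a constant factor.

Average $R\asymp C/P^2$ independent copies of this procedure. The loss is

$$
\lesssim P^{-2\alpha r}+P^{-\alpha}/R\lesssim C^{-\beta}.
$$

Prediction uses $4qPR\le C$ features. This proves the upper bound in Theorem 2.

### B. Hard Tasks

Let $\alpha\le2$ and $r\le1/2$. Use the multiple of the power-law task that belongs to $\mathcal B_r$; rescaling labels does not affect Theorem 1. That theorem, with budget $2C+1$, provides an indistinguishable task with label noise $\sigma^2\asymp K^{-2\alpha r}$.

Run any learner, read $y_*$, and accept if $|\hat y-y_*|\le\sigma/10$. On the noisy task, this experiment accepts with probability below $0.08$. On the power-law task it must therefore accept with probability below $0.1$. Hence

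$$
E^\star(C)\gtrsim\sigma^2\gtrsim C^{-\alpha r}\ell^{-32\alpha r}.
$$

### C. Variance-Dominated Scaling

Let $\alpha\le2$ and $r\ge1/2$. Put $J=\lceil C^{1/(2+\alpha(2r-1))}\rceil$. Draw

$$
b=c_0(e_1+\theta),\qquad \theta\sim\mathcal N(0,J^{-1-2\alpha r}I),
$$

where $\theta$ is supported on the modes $J<k\le2J$. For a small constant $c_0$, this task lies in $\mathcal B_r$ with probability $1-o(1)$. We divide the labels by $c_0$ and write $\bar z_\mu$ for the restriction of $z_\mu$ to these modes.

Reveal to the learner all $z_{\mu k}$ with $k\ge2$, all $f_{i1}$, and the entire test latent $z_*$. These are independent of $\theta$. After training, also reveal the test entries in all $2C$ columns that the learner can touch. The observations take the form

$$
y_\mu=\theta\cdot\bar z_\mu+z_{\mu1},\qquad
A_{\mu i}-f_{i1}y_\mu=-f_{i1}\,\theta\cdot\bar z_\mu+\xi_{\mu i},\qquad
A_{*i}-f_{i1}z_{*1}=\xi_{*i}.
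$$

The columns of $\xi$ are independent Gaussian vectors, independent of $(\theta,y)$. Their covariance is $G_{\mu\nu}=\sum_{k\ge2}\eta_kz_{\mu k}z_{\nu k}$.

Let $S_i$ be the set of training rows read in column $i$. Put $p_i=|S_i|$, and let $G_i$ be the restriction of $G$ to $S_i\cup\{*\}$. The likelihood of an adaptive transcript is the Gaussian density at the positions actually read. The posterior of $\theta$ is therefore Gaussian.

In the direction $v=\bar z_*/|\bar z_*|$, the posterior precision matrix $\mathcal P$ satisfies

$$
v^\top\mathcal Pv=J^{1+2\alpha r}+\sum_{\mu\le C}(v\cdot\bar z_\mu)^2+\sum_if_{i1}^2\,h_i^\top G_i^{-1}h_i . \tag{5}
$$

Here $h_i$ has entries $v\cdot\bar z_\mu$ on $S_i$ and $0$ at $*$. Columns with $p_i=0$ contribute nothing.

With probability $1-o(1)$, we have $|\bar z_*|^2\asymp J$, and every $f_{i1}^2$ and every training value $(v\cdot\bar z_\mu)^2$ is $O(\ell)$. By Lemma 1 we may also assume $\|G_i^{-1}\|\lesssim(p_i\ell)^{\alpha-1}$ whenever $p_i\ge1$. There are two cases.

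If $1\le p_i\le J$, then

$$
h_i^\top G_i^{-1}h_i\lesssim p_i\ell\,(p_i\ell)^{\alpha-1}\le p_iJ^{\alpha-1}\ell^2 .
$$

If $p_i>J$, write $h_i=\tilde h_i-|\bar z_*|e_*$. The vector $\tilde h_i$ consists of the values of $x\mapsto x\cdot\Sigma^{-1/2}v$ on $S_i\cup\{*\}$. Its quadratic form in $G_i^{-1}$ is the squared norm of the smallest interpolant, so it is at most $|\Sigma^{-1/2}v|^2$. Thus

$$
h_i^\top G_i^{-1}h_i\lesssim J^\alpha+J(p_i\ell)^{\alpha-1}\lesssim p_iJ^{\alpha-1}\ell ,
$$

where the last step uses $\alpha\le2$.

Since $\sum_ip_i\le C$, equation (5) gives

$$
v^\top\mathcal Pv\lesssim J^{1+2\alpha r}+CJ^{\alpha-1}\ell^3\lesssim J^{1+2\alpha r}\ell^3 .
$$

The posterior of $y_*=z_{*1}+\theta\cdot\bar z_*$ is Gaussian, with variance

$$
\bar z_*^\top\mathcal P^{-1}\bar z_*\ge\frac{|\bar z_*|^2}{v^\top\mathcal Pv}\gtrsim J^{-2\alpha r}\ell^{-3}.
$$

Any prediction misses by half a posterior standard deviation with probability at least $0.6$. Discarding the events of probability $o(1)$, including $b\notin\mathcal B_r$, we conclude that $E^\star(C)\gtrsim C^{-\beta}\ell^{-3}$.

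### D. Fast Spectral Decay

The remaining obstruction is uncertainty about the test input. It persists even when the task is known.

After training, reveal all training latents. Also reveal the full vectors $f_i$ for a set $\mathcal H$ of columns determined by the transcript. Conditionally, the other $f_i$ are independent Gaussians, each constrained only by the entries read in its column.

Using this information, choose a nonzero finitely supported vector $w$ with $w\cdot f_i=0$ for $i\in\mathcal H$. Put $v=\Sigma^{-1/2}w$ and decompose

$$
z_*=z_\perp+tv,\qquad t\sim\mathcal N(0,|v|^{-2}),
$$

with $t$ independent of $z_\perp$. Reveal $z_\perp$, all $w\cdot f_i$, and the test entries in all available columns. These entries are

$$
A_{*i}=t\,(w\cdot f_i)+(\Sigma^{1/2}z_\perp)\cdot f_i .
$$

Columns in $\mathcal H$ say nothing about $t$. For the others, the second term is Gaussian, with conditional variance

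$$
\sigma_i^2=\operatorname{dist}^2\big(x_*,\ \mathrm{span}\{w,\,x_\mu:\mu\in S_i\}\big).
$$

This variance does not depend on $t$. The posterior variance of $y_*$ is consequently

$$
\frac{(b\cdot v)^2}{|v|^2+\sum_{i\notin\mathcal H}(w\cdot f_i)^2/\sigma_i^2}. \tag{6}
$$

The span above has dimension at most $p_i+1$ and is independent of $x_*$. By interlacing, for every $j$ the variable $\sigma_i^2$ conditionally dominates, in distribution,

$$
\eta_{j+p_i+1}\,\chi_j^2 . \tag{7}
$$

A first consequence is that the variance-dominated term of [3] is not specific to ridge regression.

**Proposition 2.** *Let $\alpha>1$. Suppose that a learner sees a $P\times N$ table, its labels, and the same $N$ features of the test row. On every task, even one known to the learner, its expected loss is $\gtrsim b_1^2P^{1-\alpha}/N$.*

*Proof.* Take $\mathcal H=\emptyset$ and $w=e_1$. The $\sigma_i$ are independent of the $f_{i1}$. Equation (7) with $j=P+3$ gives $\mathbb E\sigma_i^{-2}\lesssim P^{\alpha-1}$. Apply Jensen's inequality to (6). ∎

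Now let $\alpha\ge2$, and put $n=\lceil\sqrt C\rceil$. Take $b=k_0^{-\alpha r}e_{k_0}\in\mathcal B_r$, with $k_0=1$ if $r\ge1/2$ and $k_0=n$ otherwise. Let $\mathcal H$ consist of the columns with $p_i>n$. There are at most $n$ of them.

Put $M=\lceil c_1n\ell\rceil$, with $c_1$ large. By (1) and union bounds, the following hold with probability $1-o(1)$:

- Every $f_{ik_0}^2$ is $O(\ell)$.
- On the modes $M<k\le2M$, any set of at most $n$ feature vectors has Gram matrix $\succeq(M/4)I$.
- On these modes together with $k_0$, any $q$ feature vectors have Gram matrix of norm $\lesssim M+q\ell$.

By the first two facts, we can choose $w=e_{k_0}+w'$ orthogonal to all $f_i$ with $i\in\mathcal H$, where $w'$ is supported on $M<k\le2M$ and $|w'|\lesssim1$. Then $|v|^2\lesssim M^\alpha$ and $(b\cdot v)^2=k_0^{\alpha-2\alpha r}$.

Take $j$ to be a large multiple of $p_i+\ell$ in (7). With probability $1-o(1)$, we then have $\sigma_i^{-2}\lesssim(p_i+\ell)^{\alpha-1}$ for all $i\notin\mathcal H$.

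Group these columns according to $p\le p_i+1<2p$, for dyadic $p\le n+1$. Each group has at most $3C/p$ members. By the third fact, it contributes at most

$$
c\,(M+\ell C/p)(p\ell)^{\alpha-1}\lesssim n^\alpha\ell^\alpha
$$

to the denominator of (6). This step uses $\alpha\ge2$. There are $O(\ell)$ groups, so

$$
E^\star(C)\gtrsim k_0^{\alpha-2\alpha r}\,n^{-\alpha}\ell^{-\alpha-1}\asymp C^{-\alpha\min(r,1/2)}\ell^{-\alpha-1}.
$$

Together with §§V.A–C, this proves Theorem 2. ∎

## VI. Conclusion

For Gaussian linear random features with noiseless labels and $r\le1$, the compute exponent obtained from the scaling laws of [3] is minimax optimal among all algorithms. Adaptive selection of data and features does not improve it, nor does nonlinear processing of the observed inputs. For $r>1$ and $\alpha<2$, the saturation of ridge regression can be removed, and Theorem 2 gives the full gain.

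For hard tasks with $\alpha\le2$, the limit on learning follows from a stronger limit on forecasting. An experiment cannot even tell whether the loss will keep falling beyond a polylogarithmic multiple of its own budget. A longer extrapolation in this model must rely on a prior assumption about the target, such as an exact parametric form.

Several questions remain open. Theorem 1 requires $\alpha\le2$ because of the cost estimate in Lemma 2, and we do not know the forecasting horizon for faster decay. The logarithmic factor is far too large to give numerical guidance at practical budgets. Our upper bounds ignore the arithmetic needed to solve linear systems, so the optimal exponent in running time may be smaller than $\beta$. Finally, our algorithms reach the latent input only through random linear features, and other forms of access may allow faster laws.

## Appendix: The Risk of a Single Run

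We prove Lemma 4 using the head and tail decomposition familiar from benign overfitting [26]. We need two standard bounds on standard Gaussian matrices [27, Propositions 10.1, 10.3 and A.3].

- If $Z$ has $p$ rows and $Q\succeq0$, then $\|ZQ^{1/2}\|\le\sqrt{\operatorname{Tr}Q}+\|Q\|^{1/2}(\sqrt p+s)$, except with probability $e^{-s^2/2}$.
- If $Z$ is $p\times M$ with $M\ge4p\ge8$, then $\mathbb P(\sqrt M\|Z^+\|>s)\le(4/s)^{3M/4}$ for $s\ge4$.

Write $X=Z\Sigma^{1/2}$, $G=XX^\top$, and $\kappa=P^{-\alpha}$. Let $\Pi$ be the orthogonal projection onto $\ker X$. Subscripts $H$ and $T$ denote the modes $k\le P/4$ and $k>P/4$. By the two bounds,

$$
\Xi=1+P\|Z_H^+\|^2+\frac{\|X_T\|^2}{P\kappa}+P\kappa\|G^{-1}\|
$$

has bounded moments of any fixed order for large $P$. For the last term, keep only the first $4P$ modes in $G$.

Solving $Z_H\Sigma_H^{1/2}w_H=Xw-X_Tw_T$ gives, for every square-summable $w$,

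$$
|\Sigma^{1/2}w|^2\lesssim\Xi^2\big(|Xw|^2/P+\kappa|w|^2\big). \tag{8}
$$

In particular, $\|\Sigma^{1/2}\Pi\Sigma^{1/2}\|\lesssim\Xi^2\kappa$. It follows that

$$
\Pi_{kk}\le\min(1,c\,\Xi^2\kappa/\eta_k),\qquad \operatorname{Tr}\Sigma\Pi\lesssim\Xi^2P\kappa . \tag{9}
$$

**Averaging over features.** Write $A=XF$ and $X=G^{1/2}U^\top$, with $U$ an isometry. The matrix $W=U^\top F$ is standard Gaussian and is independent of $\Pi F$. The minimum-norm readout is

$$
\hat v=W^\top(WW^\top)^{-1}G^{-1/2}y .
$$

Hence

$$
\mathcal Eb=\mathcal E_0b-\Sigma^{1/2}\Pi F\hat v,\qquad \mathcal E_0=I-\Sigma Z^\top G^{-1}Z .
$$

Given $Z$, the second term has mean zero. Since $\mathbb E(WW^\top)^{-1}=I/(N-P-1)$, its second moment is

$$
\frac{\operatorname{Tr}(\Sigma\Pi)\;y^\top G^{-1}y}{N-P-1}. \tag{10}
$$

**Averaging over data.** Put $y_T=Z_Tb_T$, so that $\mathbb E|y_T|^4\lesssim P^2|b_T|^4$. For the head,

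$$
|\mathcal E_0b_H|^2=|\Sigma^{1/2}\Pi\Sigma^{1/2}\,\Sigma^{-1}b_H|^2\lesssim\Xi^4\kappa^2|\Sigma^{-1}b_H|^2 .
$$

For the tail, apply (8) to $w=X^\top G^{-1}y_T$ to get

$$
|\mathcal E_0b_T|^2\lesssim|b_T|^2+\Xi^3|y_T|^2/P .
$$

By Cauchy–Schwarz, $\mathbb E|\mathcal E_0b|^2\lesssim B_2$. Similarly,

$$
\kappa\,y^\top G^{-1}y\le2\kappa|\Sigma^{-1/2}b_H|^2+2\Xi|y_T|^2/P .
$$

Together with (9), this bounds the expectation of (10) by $c(P/N)B_1$.

Finally, $\mathbb E\mathcal E=\mathbb E\mathcal E_0$ is diagonal, because the law of $Z$ is invariant under sign changes of its columns. Its diagonal entries are $\mathbb E\Pi_{kk}$, which are bounded by (9). ∎
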